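\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cx}{\leq_{\rm cx}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Tradeoff Between Randomness and Deployments\\ in Performative Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is performatively stable if it is optimal for the data that its own deployment produces. When this feedback is Lipschitz, a single stable model exists, but finding it can take a number of deployments exponential in the number $d$ of parameters. Farina and Perdomo recently showed that nearly $d$ deployments suffice if the learner may randomize over about $d$ models. We determine what happens between these extremes: finding a stable mixture of $k$ models takes $\exp(\widetilde\Theta(d/k))$ deployments.

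Our first result is an algorithm that attains this bound for every convex loss and every Lipschitz feedback, however strong. For example, $\sqrt d$ models can be found with $\exp(\widetilde O(\sqrt d))$ deployments. Our second result is a lower bound that matches it up to polylogarithmic factors in the exponent, even for randomized learners, quadratic losses and noiseless data. In particular, a learner with polynomially many deployments must randomize over $\Omega(d/\log^2 d)$ models. The algorithm rests on a high-accuracy Carath\'eodory theorem for subgaussian distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

A credit score changes how people borrow, and a risk score changes how patients are treated. Perdomo, Zrnic, Mendler-D\"unner and Hardt \cite{PZMH20} call such predictions \emph{performative}. They proposed looking for a \emph{stable} model, one that retraining on its own induced data would leave unchanged. The learner does not know how the population responds, so it must find such a model by deploying candidates.

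The cost of this search is understood at two extremes. Suppose first that the learner must commit to one model. If the feedback is continuous, a stable model exists by Brouwer's theorem. Unless the feedback is weak, however, finding it can take $2^{\Omega(d)}$ deployments in dimension $d$ \cite{HPV89,ACP26}. Suppose instead that the learner may randomize. Then stability is always attainable \cite{FP26a}, and Farina and Perdomo \cite{FP26b} find an $\eps$-stable mixture of $\widetilde O(d\log(1/\eps))$ models with as many deployments.

Randomization has its own cost. Every model in the mixture must be served and audited, and identical individuals receive different predictions. Farina and Perdomo observe that the number of deployments is tied to the question of how much randomness stability requires. Their lower bound concerns deployments only. It leaves open whether a handful of models could be found cheaply, and also whether any substantial saving below $d$ models is as hard as finding one. We therefore ask:
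\begin{center}
\emph{How many deployments does it take to find a stable mixture of only $k$ models?}
\end{center}
We show that the logarithm of this number is $d/k$, up to polylogarithmic factors.

\subsection{Our Contributions}

Models lie in a nonempty compact convex set $\Theta\subseteq\R^d$, contained in the Euclidean ball of radius $R$ about the origin. Deploying $\theta$ produces samples from an unknown distribution $\cD(\theta)$. The loss $\ell(z;\theta)$ is convex and differentiable in $\theta$, with $\|\nabla\ell(z;\theta)\|\le G$. Unmarked norms are Euclidean for vectors and spectral for matrices.

\begin{definition}[Stable mixtures \cite{FP26a}]
A distribution $\mu$ on $\Theta$ is $\eps$-performatively stable if
\[
\Gap_{\rm PS}(\mu):=\max_{\theta'\in\Theta}\ \E_{\theta\sim\mu}\E_{z\sim\cD(\theta)}[\ell(z;\theta)-\ell(z;\theta')]\le\eps .
\]
It is a \emph{$k$-mixture} if it is supported on at most $k$ models.
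\end{definition}

Write $S(\theta)=\E_{z\sim\cD(\theta)}\nabla\ell(z;\theta)$. We say that the feedback is \emph{$H$-Lipschitz} if $S$ is. This holds whenever the loss is smooth and $\cD(\cdot)$ is Lipschitz in Wasserstein distance, as in \cite{PZMH20}. Some continuity is needed, since without it there may be no stable $d$-mixture at all (Section~\ref{sec:lower}). We do not assume that $H$ is small. The parameters enter our bounds only through
\[
N:=4d\,(GR+HR^2)/\eps,\qquad 0<\eps\le GR .
\]

\begin{theorem*}[Informal]
For every $k\le d$ and every Lipschitz feedback, an $\eps$-stable $k$-mixture can be found with $\exp\big(\frac dk\operatorname{polylog}N\big)$ deployments and $\operatorname{poly}(N)$ samples per deployment.
\end{theorem*}

When $N=\operatorname{poly}(d)$, this is subexponential in $d$ as soon as $k\ge d^{0.01}$. It is quasipolynomial for $k\ge d/\operatorname{polylog}d$. No algorithm does substantially better.

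\begin{theorem*}[Informal]
For $k\le cd/\log^2d$, every randomized algorithm needs $\exp\big(\Omega\big(\frac d{k\log 2k}\big)\big)$ deployments to find an $\eps$-stable $k$-mixture. This holds for a strongly convex quadratic loss, noiseless data, and $N=\operatorname{poly}(d)$.
\end{theorem*}

Thus the support size in \cite{FP26b} is optimal, up to logarithmic factors, among all learners with polynomially many deployments. This remains so on instances where a single stable model is known to exist.

Our results have three limitations. The upper bound counts deployments and samples, and its offline step is an exhaustive search. The factor in its exponent is $\log^{13}N$, so it improves on a grid search only once $k$ exceeds a power of $\log N$. The lower bound uses polynomially strong feedback and inverse-polynomial accuracy.

\subsection{Problem Background and Overview of Our Techniques}

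\paragraph{Technical Background.}
By convexity of the loss,
\begin{equation}\label{eq:evi}
\Gap_{\rm PS}(\mu)\le\Gap_{\rm EVI}(\mu):=\max_{\theta'\in\Theta}\E_{\theta\sim\mu}\ip{S(\theta)}{\theta-\theta'} .
\end{equation}
Making the right side small is an expected variational inequality \cite{ZAT25,FP26b}. Each deployment yields a cut, which we view as a vector in $\R^{d+1}$. A stable mixture corresponds to a nonnegative combination of cuts that nearly cancels. Generic cuts cancel only in groups of more than $d$. Subsampling such a group, as in the approximate Carath\'eodory theorem \cite{Bar15}, leaves an error of order $1/\sqrt k$. To reach high accuracy with $k\ll d$, the learner must collect cuts that are not generic.

\paragraph{Our Techniques.}
Fix $m\approx d/k$. With $N^{O(m)}$ deployments the learner can solve any $m$-dimensional fixed-point problem on a grid. We show that this suffices to force a \emph{spread} cut: for any given norm, a unit cut that is as small in that norm as a Gaussian vector of variance $1/m$ per coordinate. The reason is that the dual ball of the norm can be parametrized, to the required precision, by $m$ random linear measurements. Multiplicative weights then produces a library of cuts which, after whitening, is subgaussian with variance proxy $\widetilde O(d/m)$.

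Next we prove that an isotropic $\sigma$-subgaussian distribution represents a typical Gaussian vector, to very high accuracy, as a nonnegative combination of $\widetilde O(\sigma^2)$ of its atoms. Representing a vector and its negative gives the desired cancellation. The proof maintains log-concave posteriors for hidden Gaussian vectors and updates them so that their means move by prescribed amounts.

For the lower bound, the population responds to $\theta$ by choosing among its nearly largest coordinates. A stable mixture must see every coordinate chosen. Continuity forces ties, so we break them with a tournament. Its matches are decided by a map whose approximate fixed points are hard to find. Unless the learner finds one, each model has fewer than $(d+1)/2k$ winners.

\subsection{Further Related Work and Discussion}

\paragraph{Fixed Points and Sparse Equilibria.}
The case $k=1$ of the lower bound goes back to Hirsch, Papadimitriou and Vavasis \cite{HPV89}, and was brought to performative prediction in \cite{ACP26}. Our Lemma~\ref{lem:hidden} is a variant of their construction. It uses Rubinstein's idea of embedding the hidden path with a code \cite{Rub16}; see \cite{Bab16} for randomized algorithms. Gao et al.\ \cite{GRRS24} prove hardness of finding three colors in a Sperner coloring of an exponentially fine grid. Our tournament hides many-color points at polynomial resolution. Computational lower bounds for sparse coarse correlated equilibria appear in \cite{FGK23,AKS25}. Our algorithm uses only evaluations of $S$, so it also bounds the query complexity of sparse solutions to general Lipschitz expected variational inequalities.

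\paragraph{Convex Geometry.}
Section~\ref{sec:structure} borrows several tools. The coupling with log-concave conditional laws comes from the work of Hua, Song and Tudose on Talagrand's convexity problem \cite{HST26}. Song \cite{Son26} studies decompositions into few Gaussians. The comparison of a log-concave measure with a small Gaussian follows Bizeul and Klartag \cite{BK25}. The martingale approach to central limit theorems follows \cite{EMZ20}. We include proofs of the versions we need.

\paragraph{Open Questions.}
It is natural to guess that the exact deployment complexity is $N^{\Theta(d/k)}$ at high accuracy. We also do not know whether $k=d/2$ is attainable with polynomially many deployments.

\section{Structural Insights on Sparse Combinations}\label{sec:structure}

Throughout, $c,C>0$ are universal constants that may change from line to line, and $\Gamma$ is a standard Gaussian vector in $\R^n$, $n\ge2$. A random vector $X$ is \emph{isotropic} if it is centered with identity covariance. It is \emph{$\sigma$-subgaussian} if $\|\ip vX\|_{\psi_2}\le\sigma\|v\|$ for all $v$.

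\begin{theorem}[High-accuracy Carath\'eodory theorem]\label{thm:sparse}
Let $X$ be finitely supported, isotropic and $\sigma$-subgaussian, with $\sigma\ge1$. Define
\[
A_k=\Big\{\textstyle\sum_{l=1}^k\lambda_lx_l:\ \lambda_l\in[0,1],\ x_l\in\operatorname{supp}X\Big\}.
\]
For every $\zeta\in(0,1/2]$ there is $k=O(\sigma^2\log^{11}(n\sigma/\zeta))$ such that $\E\dist(\Gamma,A_k)\le\zeta$.
\end{theorem}

\subsection{Splitting Log-Concave Measures}

Write $U\cx V$ if $\E\phi(U)\le\E\phi(V)$ for every convex $\phi$. This order is preserved by linear maps, and $B\Gamma\cx\Gamma$ whenever $\|B\|\le1$. A probability measure is \emph{strongly log-concave} if it has a log-concave density with respect to the law of $\Gamma$. Its covariance is then at most $I$ \cite{BL76}. We use three known facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:comp} \emph{Subgaussian comparison} \cite{vH25}. If $X$ is centered and $\sigma$-subgaussian, then $X\cx C\sigma\Gamma$.

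\item\label{f:loc} \emph{Stochastic localization} \cite{Eld13,KL25}. For a log-concave probability measure $\nu$ with a density, there is a martingale of log-concave probability measures $\nu_t\propto e^{\ip{c_t}x-t\|x\|^2/2}\nu$ with $\nu_0=\nu$. Their means $a_t$ and covariances $\Sigma_t$ satisfy
\[
da_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=\textstyle\sum_iH_{i,t}\,dW_{i,t}-\Sigma_t^2\,dt .
\]
Here $W$ is a Brownian motion and $H_{i,t}=\int(x-a_t)_i(x-a_t)(x-a_t)^\top d\nu_t$. The limit $a_\infty$ has law $\nu$. If $\nu$ is strongly log-concave, then $\Sigma_t\preceq I/(1+t)$, so the quadratic variation satisfies $[a]_\infty\preceq I$.

\item\label{f:top} \emph{Gaussian completion} (Maurey; see \cite{EL14}). Let $Z$ be a continuous martingale with $Z_0=0$ and $[Z]_\infty\preceq s^2I$, and let $\Gamma$ be independent of it. Then $Z_\infty\pm(s^2I-[Z]_\infty)^{1/2}\Gamma$ both have law $N(0,s^2I)$. Indeed, $\exp(i\ip v{Z_t}+\frac12v^\top[Z]_tv)$ is a bounded martingale. The same holds for a sum of conditionally centered Gaussian increments, with $[Z]_\infty$ the sum of their conditional covariances.
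\end{enumerate}

The next two lemmas are proved in Appendix~\ref{app:structure}. In both, $\iota$ is a random index with finitely many values, of probabilities $p_i>0$, and $Y=y_\iota$ for fixed vectors $y_i$.

\begin{lemma}[Splitting with prescribed means]\label{lem:split}
Let $Z\sim\nu$ be strongly log-concave, and suppose that $2Y\cx Z-\E Z$. Then $\nu=\sum_ip_i\nu_i$, where each $\nu_i$ is strongly log-concave with mean $\E Z+y_i$.
\end{lemma}

\begin{lemma}[Log-concave measures nearly dominate a Gaussian]\label{lem:dominate}
Let $\zeta\in(0,1/2]$ and $\beta=c/\log(n/\zeta)$. Let $Z$ be log-concave with covariance $0\prec\Sigma\preceq I$. If $Y\cx\beta\Sigma^{1/2}\Gamma$, then there is a function $\widetilde Y$ of $\iota$ with $\widetilde Y\cx Z-\E Z$ and $\E\|\widetilde Y-Y\|^2\le\zeta^2$.
\end{lemma}

\subsection{Sums of Subgaussian Vectors}

For the rest of the section, $X$ is as in Theorem~\ref{thm:sparse} and $\Lambda=\log(n\sigma/\zeta)$. We first show that a normalized sum of about $\sigma^2$ copies of $X$ is close to a vector that is dominated by a Gaussian with only a logarithmic loss.

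\begin{lemma}\label{lem:sum}
There are $k_1=O(\sigma^2\Lambda^2)$ and $\alpha\in(0,1]$, with $\eta:=k_1\alpha^2\in[c\Lambda^{-2},1/4]$, and a function $V$ of independent copies $X_1,\dots,X_{k_1}$ of $X$, such that
\[
2V\cx\Gamma\qquad\text{and}\qquad\E\big\|V-\alpha\textstyle\sum_lX_l\big\|^2\le\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta_0=(\zeta/n\sigma)^C$ for a large $C$, and let $\beta$ be given by Lemma~\ref{lem:dominate} at accuracy $\zeta_0$. By \ref{f:comp}, we can choose $a\le1/4$ of order $\beta/\sigma$ with $2aX\cx\beta\Gamma$. Set $k_1=\lfloor1/(8a^2)\rfloor$ and $J=\lceil\log_2(n/\zeta_0)\rceil$.

For each level $j\le J$ we construct a martingale $(\nu_l^j)_{l\le k_1}$ of strongly log-concave measures, adapted to $X_1,X_2,\dots$ and started at $N(0,I)$. Let $m_l^j$ and $\Sigma_l^j$ be the mean and covariance of $\nu_l^j$. Given the first $l$ steps, define the contractions
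\[
B_l^0=I,\qquad B_l^j=(I-\Sigma_l^j)B_l^{j-1}.
\]
Level $j$ will absorb the part $a\Sigma_l^jB_l^{j-1}X_{l+1}$ of the next summand and pass $aB_l^jX_{l+1}$ to the next level. Conditionally on the past,
\[
2a\Sigma_l^jB_l^{j-1}X_{l+1}\cx\beta(\Sigma_l^j)^{1/2}\Gamma ,
\]
because $(\Sigma_l^j)^{1/2}B_l^{j-1}$ is a contraction. Apply Lemma~\ref{lem:dominate} and then Lemma~\ref{lem:split}, with index $X_{l+1}$. This splits $\nu_l^j$ into components, and we let $\nu_{l+1}^j$ be the one selected by $X_{l+1}$. Then
\begin{equation}\label{eq:increment}
m_{l+1}^j-m_l^j=a\Sigma_l^jB_l^{j-1}X_{l+1}+\xi_l^j,\qquad\E\|\xi_l^j\|^2\le\zeta_0^2 .
\end{equation}

Let $e_j=\E\|m_{k_1}^j\|^2$ and $e_0=n$. Since $\E\nu_l^j=N(0,I)$, we have $\E\tr(I-\Sigma_l^j)=\E\|m_l^j\|^2\le e_j$. Also $\|B_l^j\|_F^2\le\|I-\Sigma_l^j\|_F^2\le\tr(I-\Sigma_l^j)$. Hence $\E\|B_l^j\|_F^2\le e_j$ for all $j\ge0$. Isotropy and orthogonality of martingale increments now give
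\[
e_j\le2k_1a^2e_{j-1}+2k_1\zeta_0^2\le\tfrac14e_{j-1}+2k_1\zeta_0^2 ,
\]
so $e_J\le4^{-J}n+3k_1\zeta_0^2\le4k_1\zeta_0^2$.

Finally, $\sum_j\Sigma_l^jB_l^{j-1}=I-B_l^J$. Summing \eqref{eq:increment} over $j$ and $l$,
\[
\E\Big\|a\sum_lX_l-\sum_jm_{k_1}^j\Big\|^2\le2k_1a^2e_J+2k_1J^2\zeta_0^2\le3k_1J^2\zeta_0^2 .
\]
By Jensen's inequality each $m_{k_1}^j\cx\Gamma$, and so their average is dominated by $\Gamma$ too. Take $V=\frac1{2J}\sum_jm_{k_1}^j$ and $\alpha=a/(2J)$.
\end{proof}

\subsection{Representing a Gaussian Vector}

Let $\kappa=\eta/13$ and $s=\sqrt{1-10\kappa}$. The next lemma subtracts a sparse vector from a Gaussian. What remains is a slightly smaller Gaussian and a little fresh noise.

\begin{lemma}\label{lem:step}
Assume $\zeta\le\kappa/2$. There is $k_2=O(\sigma^2\Lambda^7)$ with the following property. Given a standard Gaussian $\Gamma$, we can use fresh randomness to draw $x\in A_{k_2}$ and a matrix $0\preceq E\preceq5\kappa I$, and then a standard Gaussian $\Gamma''$ independent of everything drawn before, so that
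\[
\Gamma=x+s\Gamma'-E^{1/2}\Gamma''+e,
\]
where $\Gamma'$ is a standard Gaussian and $\E\|e\|\le3\zeta$.
\end{lemma}

\begin{proof}
It suffices to construct the joint law, since we can then sample the other variables conditionally on $\Gamma$. Apply Lemma~\ref{lem:split} to $N(0,I)$ and the vector $V$ of Lemma~\ref{lem:sum}, with index $(X_1,\dots,X_{k_1})$. It writes a standard Gaussian as $V+Z$, where $Z$ is centered and strongly log-concave given the index. By \ref{f:loc}, $Z$ is the limit of a continuous martingale whose total quadratic variation $Q$ satisfies $0\preceq Q\preceq I$. Moreover $\E Q=I-\Cov V$, and $\|\Cov V-\eta I\|\le2\zeta\le\kappa$ by Lemma~\ref{lem:sum}.

Add $q$ independent copies and divide by $\sqrt q$. This gives a standard Gaussian
\[
\Gamma=x+e_1+\bar Z_\infty,\qquad x\in A_{qk_1},\quad\E\|e_1\|^2\le\zeta^2,
\]
where $\bar Z$ is a continuous martingale and $[\bar Z]_\infty$ is an average of $q$ independent copies of $Q$. Let $\mathcal E$ be the event that $\|[\bar Z]_\infty-(1-\eta)I\|\le2\kappa$. By the matrix Hoeffding inequality \cite{Tro12}, $\Pr[\mathcal E^c]\le2ne^{-q\kappa^2/8}\le\zeta^2/n$ for some $q=O(\Lambda^5)$.

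Stop $\bar Z$ at the first time $\tau\le\infty$ at which $\|[\bar Z]_t\|$ reaches $s^2=1-\eta+3\kappa$. Let $E_0=s^2I-[\bar Z]_\tau$. By \ref{f:top}, $s\Gamma':=\bar Z_\tau+E_0^{1/2}\Gamma''$ has law $N(0,s^2I)$. On $\mathcal E$ we have $\tau=\infty$ and $E_0\preceq5\kappa I$. With $E=E_0\mathbf 1_{\mathcal E}$, the error is
\[
e=e_1+(\bar Z_\infty-\bar Z_\tau)+(E^{1/2}-E_0^{1/2})\Gamma'' .
\]
Each of the last two terms has second moment at most $n\Pr[\mathcal E^c]\le\zeta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Use Lemma~\ref{lem:step} at accuracy $\zeta_1=(\zeta/n\sigma)^C$. For large $C$ its hypothesis holds, and $\Lambda$ changes by a constant factor. Choose $J=O(\Lambda^3)$ with $s^J\sqrt n\le\zeta_1$. Applying the lemma $J$ times, each time to the previous output $\Gamma'$, gives
\begin{equation}\label{eq:unrolled}
\Gamma=x-\sum_{j<J}s^jE_j^{1/2}\Gamma_j''+e,\qquad x\in A_{Jk_2},\quad\E\|e\|\le4J\zeta_1 .
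\end{equation}
Now let $\Gamma_1,\Gamma_2$ be standard Gaussians, possibly dependent. Apply \eqref{eq:unrolled} to one and then the other, and average. The $2J$ noise terms are conditionally centered Gaussian increments. Their conditional covariances sum to at most
\[
2\cdot\frac14\cdot\frac{5\kappa}{1-s^2}\,I=\frac14I .
\]
By \ref{f:top}, the sum of these terms is the average of two vectors with law $N(0,I/4)$. Therefore
\[
\frac{\Gamma_1+\Gamma_2}2=x+\frac12\cdot\frac{\Gamma_1'+\Gamma_2'}2+e,\qquad x\in A_{2Jk_2},\quad\E\|e\|\le4J\zeta_1 ,
\]
with $\Gamma_1',\Gamma_2'$ standard Gaussians. Start from $\Gamma_1=\Gamma_2=\Gamma$ and repeat $\lceil\log_2(n/\zeta_1)\rceil$ times. The total expected error is at most $8J\zeta_1+\zeta_1\le\zeta$. The number of atoms is $O(\Lambda Jk_2)=O(\sigma^2\Lambda^{11})$.
\end{proof}

\section{Deployment-Efficient Algorithms for Finding Small Stable Mixtures}

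\subsection{Algorithm Overview}

Rescale so that $G=R=1$, and let $n=d+1$. Deploying $\theta$ and averaging sample gradients gives an estimate $\widehat S$ of $S(\theta)$ with $\|\widehat S\|\le1$. A vector $y\in\R^n$ is a \emph{cut} from this deployment if, for some $\lambda\ge0$,
\begin{equation}\label{eq:cut}
\ip y{(\theta',1)}\le\lambda\big[\ip{\widehat S}{\theta'-\theta}+\eps\big]-\frac{\eps^2}{72}\|y\|\qquad\text{for all }\theta'\in\Theta .
\end{equation}
Nonnegative multiples of cuts are cuts.

The algorithm obtains cuts by \emph{querying} vectors $u\in\R^n$. Let $u_+=(t\theta,t)$ be the projection of $u$ onto the cone generated by $\Theta\times\{1\}$, and let $u_-=u-u_+$. We deploy $\theta$ (any model if $t=0$) and form
\[
\widehat Y(u)=t\big(\widehat S,\ \eps-\ip{\widehat S}\theta\big)+\frac5\eps\,u_--\frac\eps8\|u\|\,e_n .
\]
Let $Y(u)$ be the same vector with $S(\theta)$ in place of $\widehat S$.

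\paragraph{Phase I: Deployment.}
The input is an integer $1\le m\le n$. For large constants $C_1,C_2$, set
\[
\delta=N^{-C_2},\qquad b=4n\log(1/\delta),\qquad\sigma=C_1\sqrt{b/m},\qquad T=\lceil e^m\delta^{-3}\rceil .
\]
We take $C_2$ large enough that $b\delta\le1/12$. Let $\cV$ be a $(\delta/4)$-net of the unit sphere with $\log|\cV|\le n\log(12/\delta)\le b$. Start from $M_0=\delta^2I$. For $t=0,1,\dots$, while $\tr M_t<1$, do the following.
\begin{enumerate}
\item Define $f_t(v,y)=\exp\big(\ip vy^2/(4\sigma^2v^\top M_tv)\big)$. Let $q_t$ be the distribution on $\cV$ proportional to $\exp\big(e^{-m}\sum_{s<t}f_s(v,y_{s+1})\big)$.
\item By the search in Lemma~\ref{lem:oracle} below, find a cut $y_{t+1}$ such that, with $a_t=\sum_{s\le t}y_s$,
\begin{equation}\label{eq:request}
y_{t+1}^\top M_t^{-1}y_{t+1}=b,\qquad\E_{v\sim q_t}f_t(v,y_{t+1})\le3,\qquad|\ip{a_t}{y_{t+1}}|\le\delta^3\sqrt b\,\|a_t\| .
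\end{equation}
\item Set $M_{t+1}=M_t+y_{t+1}y_{t+1}^\top/T$.
\end{enumerate}
Pad the list with zero cuts to obtain the \emph{library} $y_1,\dots,y_T$.

\paragraph{Phase II: Mixture Extraction.}
Among all $k$-mixtures of the models that produced the library, return one minimizing the empirical gap $\max_{\theta'}\sum_l\lambda_l\ip{\widehat S_l}{\theta_l-\theta'}$. This needs no further deployments.

\subsection{Guarantees}

\begin{theorem}[Small stable mixtures]\label{thm:upper}
Assume $H$-Lipschitz feedback. Let $1\le k\le d$ and $p\in(0,1/2)$. There is an algorithm that makes at most
\[
\exp\Big(C\,\frac dk\,\log^{13}N\Big)
\]
deployments, draws $N^C\log(1/p)$ samples at each, and with probability at least $1-p$ returns a $k$-mixture $\mu$ with $\Gap_{\rm PS}(\mu)\le\Gap_{\rm EVI}(\mu)\le\eps$.
\end{theorem}

For $k\ge d+1$, the $\widetilde O(d\log(1/\eps))$ deployments of \cite{FP26b} already suffice. Starting from their weights, fix $\sum_l\lambda_l$ and $\sum_l\lambda_l\widehat S_l$, and minimize $\sum_l\lambda_l\ip{\widehat S_l}{\theta_l}$. A basic solution of this linear program has at most $d+1$ nonzero weights.

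\subsection{Analysis}

Until the last step we assume that $\|\widehat S-S(\theta)\|\le\xi:=\delta^{C}$ at every deployment, for a large constant $C$.

\begin{lemma}[Cuts]\label{lem:cuts}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Each $\widehat Y(u)$ is a cut, and $\|\widehat Y(u)-Y(u)\|\le2\xi\|u\|$.
\item The map $Y$ is $O(N)$-Lipschitz, and $\ip{Y(u)}u\ge\frac\eps8\|u\|^2$.
\item If cuts $y_1,\dots,y_k$ satisfy $\|\sum_ly_l\|<\frac{\eps^2}{200}\sum_l\|y_l\|$, then some mixture of their $k$ models has empirical gap at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $u_-$ is orthogonal to $u_+$, and $\ip{u_-}{(\theta',1)}\le0$ for $\theta'\in\Theta$. Since $\|\widehat Y(u)\|\le9\|u\|/\eps$, inequality \eqref{eq:cut} holds with $\lambda=t$. The error bound in (i) follows from $t\le\|u\|$.

For (ii), the map $g(\theta)=(S(\theta),\eps-\ip{S(\theta)}\theta)$ has norm at most $3$ and is $(2H+1)$-Lipschitz. As $t'\|\theta-\theta'\|\le\|t\theta-t'\theta'\|+|t-t'|$, the map $u_+\mapsto tg(\theta)$ is $O(1+H)$-Lipschitz. Both $u_+$ and $u_-$ are $1$-Lipschitz in $u$. Next, using $\|u_+\|^2\le2t^2$,
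\[
\ip{Y(u)}u+\frac\eps8\|u\|^2\ge\eps t^2-3t\|u_-\|+\frac5\eps\|u_-\|^2\ge\frac\eps2t^2+\frac1{2\eps}\|u_-\|^2\ge\frac\eps4\|u\|^2 .
\]

For (iii), sum \eqref{eq:cut} and use $\|(\theta',1)\|\le\sqrt2$. This gives $\sum_l\lambda_l[\ip{\widehat S_l}{\theta'-\theta_l}+\eps]>0$ for every $\theta'\in\Theta$. So $\sum_l\lambda_l>0$, and we may normalize the weights.
\end{proof}

\paragraph{Forcing a Spread Cut.}
The next lemma is where the algorithm uses continuity.

\begin{lemma}[Spread cuts]\label{lem:oracle}
Let $\delta^2I\preceq M\preceq I$, let $\|\cdot\|_K$ be a nonzero seminorm, and let $a\in\R^n$. With $\delta^{-O(m)}$ deployments we can find a cut $y$ such that
\[
y^\top M^{-1}y=1,\qquad\|y\|_K\le\frac C{\sqrt m}\,\E\|M^{1/2}\Gamma\|_K,\qquad|\ip ay|\le\delta^3\|a\| .
\]
\end{lemma}

\begin{proof}
Replace $Y(u)$ by $M^{-1/2}Y(M^{-1/2}u)$, the seminorm by $\|M^{1/2}\cdot\|_K$, and $a$ by $M^{1/2}a$. The new map $Y$ is $\delta^{-O(1)}$-Lipschitz and still satisfies $\ip{Y(u)}u\ge\frac\eps8\|u\|^2$. We may thus assume $M=I$, and also $\E\|\Gamma\|_K=1$ and $\|a\|=1$. Write $\|y\|_K=\max_{v\in\cT}\ip vy$, where $\cT$ is symmetric, compact and convex. It has Gaussian width $1$, so it lies in the ball of radius $2$.

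We first parametrize $\cT$ by $m$ numbers. By the matrix deviation inequality \cite[Theorem~9.1.1]{Ver18}, there is a linear map $P:\R^n\to\R^m$ with
\[
\big|\,\|Pv\|-\|v\|\,\big|\le r:=C/\sqrt m\qquad\text{for all }v\in\cT-\cT .
\]
On a maximal $2r$-separated subset of $\cT$ we therefore have $\|v-v'\|\le2\|Pv-Pv'\|$. By Kirszbraun's theorem, the inverse of $P$ on this subset extends to a $2$-Lipschitz map $\Psi:\R^m\to\R^n$. It satisfies $\|\Psi(Pv)-v\|\le8r$ for every $v\in\cT$.

Averaging over the unit sphere of $a^\perp$ gives a unit vector $e\perp a$ with $\|e\|_K\le C/\sqrt n\le r$. Let $\Pi$ be the projection onto $e^\perp$. Then $\|\Pi\Psi(Pv)-v\|\le9r$ on $\cT$. For $(w,s)\in P\cT\times[-1,1]$, define
\[
u(w,s)=re-\Pi\Psi(w)-20r\delta^{-3}s\,a,\qquad y(w,s)=\frac{Y(u(w,s))}{\|Y(u(w,s))\|}.
\]
Since $\ip ue=r$, the denominator is at least $\eps r/8$. So $y(w,s)$ is $\delta^{-O(1)}$-Lipschitz. By Kakutani's theorem there is a point $(w,s)$ at which
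\[
w\in P\big(\argmax_{v\in\cT}\ip vy\big),\qquad s\in\argmax_{|s'|\le1}s'\ip ay,\qquad\text{where }y=y(w,s).
\]
At this point,
\[
0<\ip y{u(w,s)}\le10r-\|y\|_K-20r\delta^{-3}|\ip ay| .
\]
Thus $\|y\|_K\le10r$ and $|\ip ay|\le\delta^3/2$.

Query $u(w,s)$ on a net of $P\cT\times[-1,1]$ of mesh $\delta^{O(1)}$, which has $\delta^{-O(m)}$ points. All queries have norm $\delta^{-O(1)}$. If the mesh and $\xi$ are small enough powers of $\delta$, one normalized empirical cut lies within $\min\{r,\delta^3/2\}$ of $y$. This cut meets the requirements, which the learner can check.
\end{proof}

\paragraph{Phase I: Constructing a Subgaussian Library.}
Write $\|v\|_M^2=v^\top Mv$.

\begin{lemma}[The library]\label{lem:library}
Phase I is well defined and stops within $T$ rounds. Let $y$ be uniform on the library and $M=\delta^2I+\E yy^\top$. Then
\[
1\le\tr M\le2,\qquad\|\E y\|\le\delta/2,\qquad\|\ip vy\|_{\psi_2}\le C\sigma\|v\|_M\quad\text{for all }v .
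\]
\end{lemma}

\begin{proof}
The set $K=\{y:\E_{v\sim q_t}f_t(v,y)\le3\}$ is closed, convex and symmetric. Since $\E f_t(v,\sigma M_t^{1/2}\Gamma)=\sqrt2$, it contains $\sigma M_t^{1/2}\Gamma$ with probability more than $1/2$. The mean of a Gaussian seminorm is at most a constant times its median, so the gauge of $K$ satisfies $\E\|M_t^{1/2}\Gamma\|_K\le C/\sigma$. Apply Lemma~\ref{lem:oracle} and multiply the cut by $\sqrt b$. Its gauge is at most $C\sqrt{b/m}/\sigma\le1$ if $C_1$ is large. This gives \eqref{eq:request}.

Each round multiplies $\det M_t$ by $1+b/T$. After $T$ rounds the determinant would be at least $\delta^{2n}e^{b/2}=1$, so the loop stops by then. Its last matrix is $M$. While the loop runs we have $M_t\preceq I$, and so $\|y_{t+1}\|^2\le b$. Hence $\tr M\le1+b/T\le2$.

By \eqref{eq:request} and $\|a_t\|\le T\sqrt b$, each round increases $\|a_t\|^2$ by at most $2\delta^3bT+b$. Therefore $\|\E y\|^2\le2\delta^3b+b/T\le\delta^2/4$.

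We have $f_t(v,y_{t+1})\le e^{b/4\sigma^2}\le e^m$, and $e^x\le1+2x$ on $[0,1]$. So the normalizing constant of $q_t$ grows by a factor of at most $1+6e^{-m}$ per round. For every $v\in\cV$, it follows that
\[
\sum_tf_t(v,y_{t+1})\le e^m\log|\cV|+6T\le7T .
\]
As $M_t\preceq M$, and each zero cut contributes $1$, we get $\E\exp(\ip vy^2/4\sigma^2\|v\|_M^2)\le8$. This is the claimed bound on $\cV$. Every unit vector $v$ has some $v'\in\cV$ with $\|v-v'\|_M\le\sqrt2\,\delta/4\le\frac12\|v\|_M$. So the largest ratio $\varrho=\max_v\|\ip vy\|_{\psi_2}/\|v\|_M$ satisfies $\varrho\le\frac32C\sigma+\frac12\varrho$, which proves the bound for all $v$.
\end{proof}

\paragraph{Phase II: Extracting the Mixture.}

\begin{lemma}[Extraction]\label{lem:extract}
Some mixture of $O((n/m)\log^{12}N)$ library models has empirical gap at most $\eps$.
\end{lemma}

\begin{proof}
Let $X=y-\E y+\delta\omega$, where $\omega$ is an independent uniform sign vector. Then $\|X-y\|\le2\delta\sqrt n$. The covariance $\Sigma=M-\E y\,\E y^\top$ of $X$ satisfies $\frac34M\preceq\Sigma\preceq M$. By Lemma~\ref{lem:library}, the vector $\Sigma^{-1/2}X$ is isotropic and $O(\sigma)$-subgaussian. Apply Theorem~\ref{thm:sparse} to it with $\zeta=\delta$, obtaining a sparsity $k'=O((n/m)\log^{12}(1/\delta))$.

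By Markov's inequality, with probability at least $9/10$ both $\Gamma$ and $-\Gamma$ are within $20\delta$ of $A_{k'}$. By the Paley--Zygmund inequality, $\Gamma^\top\Sigma\Gamma\ge\frac14\tr\Sigma\ge\frac3{16}$ with probability at least $3/16$. Fix an outcome where both events hold and let $g=\Sigma^{1/2}\Gamma$, so $\|g\|\ge0.4$.

Replace each atom of $X$ by its library cut. Then each of $g$ and $-g$ is within
\[
\Delta=30\delta+2k'\delta\sqrt n
\]
of a sum of $k'$ cuts. For large $C_2$ we have $\Delta\le\eps^2/1000$. The sum of all $2k'$ cuts has norm at most $2\Delta$, while their norms add up to at least $0.8-2\Delta$. Lemma~\ref{lem:cuts}(iii) applies.
\end{proof}

\paragraph{Putting the Pieces Together.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m=\lceil C(n/k)\log^{12}N\rceil$. If $m\le n$, run the algorithm above. It makes $T\delta^{-O(m)}=N^{O(m)}$ deployments. By Lemma~\ref{lem:extract}, it returns a $k$-mixture with empirical gap at most $\eps$. Hence $\Gap_{\rm EVI}\le\eps+2\xi\le2\eps$.

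If $m>n$, then $k=O(\log^{12}N)$ and the budget allows $N^{O(d)}$ deployments. By Brouwer's theorem, some point mass has $\Gap_{\rm EVI}=0$. The gap of a point mass is $(2H+1)$-Lipschitz in its location. It therefore suffices to deploy an $N^{-O(1)}$-net of $\Theta$ and return the model with the smallest empirical gap.

In both cases, with at most $Q$ deployments, $8\xi^{-2}\log(2Q/p)$ samples at each make all gradient errors at most $\xi$ with probability $1-p$ \cite[Lemma~3]{FP26b}. This is $N^{O(1)}\log(1/p)$ samples. Halving $\eps$ and using \eqref{eq:evi} completes the proof.
\end{proof}

\section{A Deployment Lower Bound}\label{sec:lower}

Let $n=d+1$. Identify $\R^d$ with the hyperplane $\sum_ix_i=0$ in $\R^n$, and let $\Theta$ be its unit ball.

\begin{theorem}[Deployment lower bound]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for all $d\ge2$ and $1\le k\le cd/\log^2d$. Let $\ell(z;\theta)=\ip z\theta+\frac1{8n}\|\theta\|^2$. Suppose that a randomized algorithm returns a $\frac1{2n}$-stable $k$-mixture with probability at least $2/3$ whenever $\cD(\theta)$ is a point mass at $z(\theta)$, for a $d^C$-Lipschitz map $z:\Theta\to\Theta$. Then in the worst case it makes at least
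\[
\exp\Big(\frac{c\,d}{k\log2k}\Big)
\]
deployments.
\end{theorem}

To see the idea, let the response to $\theta$ be $e_i-\mathbf 1/n$, where $\theta_i$ is a largest coordinate. If a mixture never elicits some index $i$, then the model $e_i-\mathbf 1/n$ improves on it by more than $1/2n$. So $d+1$ models are needed. This response is discontinuous. We make it Lipschitz while ensuring that each model the learner can find elicits few indices.

Fix $\kappa=10^{-3}$. Given $F:\R^m\to[-1,1]^m$, call $w$ \emph{resolved} if $|w_b-F_b(w)|\ge\kappa$ for at least $\kappa m$ coordinates $b$. The following lemma is proved in Appendix~\ref{app:hidden}.

\begin{lemma}[Hidden fixed points]\label{lem:hidden}
There are $c_0,C_0>0$ such that for every $m\ge C_0$ there is a random map $F:\R^m\to[-1,1]^m$ with the following properties. It is always $C_0$-Lipschitz in $\ell_\infty$. If an algorithm evaluates $F$ at most $e^{c_0m}$ times, then with probability at least $0.9$ all its queries are resolved.
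\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J=\lceil(2/\kappa)\log(20k)\rceil$ and $m=\lfloor n/(4kJ)\rfloor$. By taking $c$ small, we may assume that $m$ is at least a large multiple of $\log d$.

\emph{The brackets.} We claim that there are maps $h_1,\dots,h_J:[n]\to[m]\times\{\pm1\}$ such that, for all sets $E_1,\dots,E_J\subseteq[m]\times\{\pm1\}$ of size at least $\kappa m$,
\begin{equation}\label{eq:survivors}
\big|\{i:h_j(i)\notin E_j\text{ for all }j\}\big|<\frac n{2k}.
\end{equation}
Choose the maps uniformly at random. For fixed sets, each $i$ is counted independently, with probability at most $(1-\kappa/2)^J\le1/(20k)$. By the Chernoff bound, \eqref{eq:survivors} fails with probability at most $e^{-n/2k}$. There are at most $4^{mJ}<e^{n/2k}$ choices of sets, which proves the claim.

\emph{The tournament.} Let $\delta_j=2^{-j}/(4n)$, and draw $F$ from Lemma~\ref{lem:hidden}. Given $\theta$, start with scores $x^0=\theta\in\R^n$. In round $j\le J$, for $b\in[m]$ and $s\in\{\pm1\}$, let $M_{b,s}$ be the largest among the number $\max x^{j-1}-1$ and the scores $x_i^{j-1}$ with $h_j(i)=(b,s)$. Set
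\[
w_b=\frac{M_{b,+1}-M_{b,-1}}{\delta_j},\qquad f_b=\operatorname{clip}_{[-1,1]}\frac{w_b-F_b(w)}\kappa,
\]
and penalize the losing side of each match:
\[
x_i^j=x_i^{j-1}-2\delta_j\,(-sf_b)_+\qquad\text{when }h_j(i)=(b,s).
\]
Let $p(\theta)$ be the probability vector proportional to $(x_i^J-\max x^J+\delta_{J+1})_+$. The response is $z(\theta)=p(\theta)-\mathbf 1/n\in\Theta$.

Each round is $O(1)$-Lipschitz in $\ell_\infty$, because the two factors $\delta_j$ cancel. The normalizing constant of $p$ is at least $\delta_{J+1}$, and $J=O(\log2k)$. Hence $z$ is $d^C$-Lipschitz. Computing $z(\theta)$ takes $J$ evaluations of $F$.

\emph{Winners have large coordinates.} We claim that $\max x^j\ge\max x^{j-1}-\delta_j$. Suppose that a largest score belongs to side $(b,+1)$; the other sign is symmetric. If $f_b\ge0$, this score is not penalized. Otherwise $w_b<F_b(w)\le1$. Then side $(b,-1)$ contains a score within $\delta_j$ of the maximum, and that score is not penalized. This proves the claim. Since scores never increase and $\max_i\theta_i\ge0$, every $i$ in the support of $p(\theta)$ has $\theta_i\ge-\sum_{j\le J+1}\delta_j$. Thus
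\begin{equation}\label{eq:own}
\ip{z(\theta)}\theta=\ip{p(\theta)}\theta\ge-\frac1{4n}.
\end{equation}

\emph{There are few winners.} If $i$ receives the full penalty in round $j$, then by the claim
\[
x_i^J\le\max x^{j-1}-2\delta_j<\max x^J-\delta_{J+1},
\]
so $p_i(\theta)=0$. If the query $w$ in round $j$ is resolved, at least $\kappa m$ sides receive the full penalty. By \eqref{eq:survivors}, when all $J$ queries are resolved, $p(\theta)$ has fewer than $n/2k$ nonzero entries.

\emph{Conclusion.} Suppose that the learner makes $Q\le e^{c_0m/2}$ deployments. Simulate it, and then evaluate $z$ at the models in its output $\mu$. This takes at most $(Q+k)J\le e^{c_0m}$ evaluations of $F$. With probability at least $0.9$ all are resolved. In that case some index $i$ has $p_i(\theta)=0$ for every $\theta$ in the support of $\mu$. The model $\theta'=e_i-\mathbf 1/n\in\Theta$ then has $\ip{z(\theta)}{\theta'}=-1/n$ on this support. By \eqref{eq:own},
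\[
\Gap_{\rm PS}(\mu)\ge-\frac1{4n}+\frac1n-\frac1{8n}>\frac1{2n}.
\]
So for some fixed $F$ the learner fails with probability at least $0.9$. Since $m=\Omega(d/(k\log2k))$, the theorem follows.
\end{proof}

\appendix

\section{Proofs for the Structural Results}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Translations preserve strong log-concavity, so assume $\E Z=0$. Then $\E Y=0$. For a tuple of affine functions $h_i$, define
\[
\mathcal J(h)=\E\log\sum_ie^{h_i(Z)}-\sum_ip_ih_i(y_i).
\]
Adding a common affine function to all $h_i$ leaves $\mathcal J$ unchanged, so restrict to $\sum_ip_ih_i\equiv0$. The function $\phi=\max_ih_i$ is then convex and nonnegative, and
\[
\sum_ip_ih_i(y_i)=\tfrac12\sum_ip_ih_i(2y_i)\le\tfrac12\E\phi(2Y)\le\tfrac12\E\phi(Z).
\]
Thus $\mathcal J(h)\ge\frac12\E\phi(Z)$. This bound is continuous and positively homogeneous in $h$. It is positive unless all $h_i$ vanish, because $Z$ has a density. So $\mathcal J$ attains its minimum.

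At a minimizer, put $w_i=e^{h_i}/\sum_je^{h_j}$. The first-order conditions say that $\E w_i(Z)=p_i$ and $\E[Zw_i(Z)]=p_iy_i$. Each $w_i$ is log-concave, so $\nu_i=w_i\nu/p_i$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
It suffices to treat isotropic $Z$, since multiplying by $\Sigma^{1/2}$ does not increase the error. Run the process in \ref{f:loc} until the first time $\tau$ at which $\|\Sigma_t-I\|\ge1/2$.

Fix $t<\tau$ and a unit vector $v$. Let $x$ be a centered sample from $\nu_t$, and let $H_v=\E[\ip vx\,xx^\top]$. Klartag \cite{Kla23} proved that every log-concave measure satisfies $\operatorname{Var}f\le C\log n\cdot\|\Cov\|\cdot\E\|\nabla f\|^2$. Hence
\[
\|H_v\|_F^2=\E[\ip vx\,x^\top H_vx]\le C\operatorname{Var}(x^\top H_vx)^{1/2}\le C\sqrt{\log n}\,\|H_v\|_F .
\]
Since $v^\top\sum_iH_{i,t}^2v=\|H_v\|_F^2$, we obtain $\sum_iH_{i,t}^2\preceq C\log n\cdot I$.

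Let $L_t$ be the martingale part of $\Sigma_{t\wedge\tau}-I$. By It\^o's formula, the drift of $\tr e^{\lambda L_t}$ is at most $C\lambda^2\log n\cdot\tr e^{\lambda L_t}$ for every real $\lambda$. The maximal inequality then gives
\[
\Pr\Big[\sup_{t\le t_0}\|L_t\|\ge\tfrac14\Big]\le2n\exp\Big(-\frac c{t_0\log n}\Big).
\]
For $t_0\le1/9$, the drift of $\Sigma_t$ contributes at most $1/4$ up to time $t_0\wedge\tau$. So $\Pr[\tau\le t_0]\le\zeta^2/n$ for $t_0=4\beta^2$, if the constant in $\beta$ is small.

Set $\widetilde U=a_{t_0\wedge\tau}$ and $U=\widetilde U+W_{t_0}-W_{t_0\wedge\tau}$. Then $\widetilde U\cx Z$ and $\E\|U-\widetilde U\|^2\le\zeta^2$. Also, $U$ is the value at time $t_0$ of a martingale $U_t$ whose quadratic variation grows at rate at least $I/4$. For convex Lipschitz $\phi$, the function $\psi(t,x)=\E\phi(x+\frac12\sqrt{t_0-t}\,\Gamma)$ is convex in $x$ and solves $\partial_t\psi+\frac18\Delta\psi=0$. So $\psi(t,U_t)$ is a submartingale, which shows $\beta\Gamma\cx U$.

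Therefore $Y\cx U$. By Strassen's theorem \cite{Str65}, we can couple $\iota$ with $(U,\widetilde U)$ so that $\E[U\mid\iota]=Y$. Take $\widetilde Y=\E[\widetilde U\mid\iota]$. Both claims follow from Jensen's inequality.
\end{proof}

\section{Omitted Proof in the Lower Bound}\label{app:hidden}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $M=\lfloor e^{\kappa^2m/20}\rfloor$. We first build a map on $\R^M$ and then encode it in $\R^m$.

\emph{A path.} Define $\pi:\R\to\R^M$ by $\pi_i(t)=(1-|t-i|)_+$. It vanishes for $t\le0$ and has $\ell_1$ norm at most $1$. It is $1$-Lipschitz into $\ell_\infty$ and $2$-Lipschitz into $\ell_1$. For $t<t'$ in $[0,M]$, comparing the coordinates $\lceil t'\rceil$ and $\lceil t'\rceil-1$ gives
\[
\|\pi(t)-\pi(t')\|_\infty\ge\tfrac13\min\{t'-t,1\}.
\]
For $x\in\R^M$ and $t\in[0,M]$, let
\[
s(x)=\min_{t'\in[0,M]}\|x-\pi(t')\|_\infty,\qquad\omega_x(t)=\big(\tfrac18-\|x-\pi(t)\|_\infty\big)_+ .
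\]
Any two points where $\omega_x>0$ are less than $3/4$ apart. If $s(x)\le1/10$, then $\int\omega_x$ is bounded below by a constant, and we set $t(x)=\int t\,\omega_x/\int\omega_x$. This function is locally $O(1)$-Lipschitz in $\ell_\infty$, since the weights of nearby points are supported in a common interval of length $2$.

Let $h(s)$ equal $3$ for $s\le1/64$ and $-3$ for $s\ge1/32$. Let $\lambda(s)$ equal $1$ for $s\le1/32$ and $0$ for $s\ge1/16$. Interpolate both linearly, and define
\[
\Phi(x)=\lambda(s(x))\,\pi\big(t(x)+h(s(x))\big),
\]
with $\Phi(x)=0$ when $s(x)\ge1/16$. Then $\|\Phi(x)\|_1\le1$, and $\Phi$ is $O(1)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

\emph{No early fixed points.} Suppose that $x$ vanishes beyond coordinate $i_0\le M-4$. Then $\omega_x(t)=0$ for $t\ge i_0+1$, so $\Phi(x)$ vanishes beyond coordinate $i_0+4$. We claim that
\begin{equation}\label{eq:nofix}
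\|\Phi(x)-x\|_\infty\ge1/64 .
\end{equation}
Suppose not. If $s(x)\le1/32$, then $\Phi(x)$ lies on the path, so $s(x)<1/64$. Thus $\Phi(x)=\pi(t(x)+3)$ and $\omega_x(t(x)+3)>0$, which is impossible.

If $s(x)>1/32$, then $\Phi(x)\ne0$, because $0$ lies on the path. So $s(x)<1/16$ and $t(x)>3$. The nearest point of the path then has a coordinate $i>t(x)-3/2$ of size at least $1/2$. Hence $x_i\ge7/16$, while $\Phi_i(x)\le\pi_i(t(x)-3)=0$. This is again a contradiction.

\emph{The encoding.} Draw $z_1,\dots,z_M$ independently and uniformly from $\{\pm1\}^m$. For $w\in\R^m$, let $\bar w$ be its coordinatewise clipping to $[-2,2]$. Let $x_i(w)$ be $\ip{z_i}{\bar w}/m$ passed through the map $r\mapsto\operatorname{sign}(r)(|r|-\kappa)_+$. Define
\[
F(w)=\sum_i\Phi_i(x(w))\,z_i .
\]
This map takes values in $[-1,1]^m$ and is $O(1)$-Lipschitz in $\ell_\infty$. Except with probability $M^2e^{-\kappa^2m/2}$, all distinct pairs satisfy $|\ip{z_i}{z_j}|\le\kappa m$. Assume this holds. If $w$ is not resolved, then $\|\bar w-F(w)\|_1\le4\kappa m$, and so
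\[
\|x(w)-\Phi(x(w))\|_\infty\le6\kappa<1/64 .
\]
By \eqref{eq:nofix}, this forces $x_i(w)\ne0$ for some $i>M-4$.

\emph{Slow progress.} We finish with the standard argument for a hidden chain \cite{Nem94}. Run the algorithm for at most $M/8$ queries against a modified oracle which, at the $q$th query, sets $x_i(w)$ to zero for $i>4(q-1)$. Its $q$th answer is determined by the query and $z_1,\dots,z_{4q}$. So the $q$th query is independent of $z_i$ for all $i>4(q-1)$. By Hoeffding's inequality, each of the corresponding values $x_i(w)$ is nonzero with probability at most $2e^{-\kappa^2m/8}$.

Except with probability $2M^2e^{-\kappa^2m/8}$, the modification therefore changes nothing, and no query has $x_i(w)\ne0$ for any $i>M/2$. For large $m$ the two failure probabilities sum to less than $0.1$, and $M/8\ge e^{c_0m}$ with $c_0=\kappa^2/40$.
\end{proof}

\end{document}
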